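# A Short Proof That Selfish Learners Can Be Guided Toward Social Optimum

Claude

*Autonomous unpublished manuscript*

## Abstract

Noarov and Rao study $n$ selfish learners, each of whom either trains alone or joins a data pool whose cost is shared equally. They show that the Learn-then-Decide protocol reaches social cost $O(OPT)$ within $O(n^3)$ steps with high probability. Their proof combines a potential function with coupon collecting and two concentration inequalities.

We give a proof that uses none of these. A learner leaves the pool only if its private cost is at most its current share, and the shares add up to $OPT$. This yields a one-step recurrence for the cost, and Markov's inequality finishes the argument. The proof also lowers the number of steps to $O(n\log n)$ and applies unchanged to weighted players. When some players opt out of the protocol, the original statement needs a correction: the unavoidable cost of those who never collaborate must be added to the bound.

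## 1. Introduction

In a fair cost-sharing game, selfish players can be stuck in a state whose cost is of order $n$ times the optimum. Balcan et al. (2013) showed that a central authority can lead them out by announcing a good state, provided that the players occasionally try the announced strategies. Noarov and Rao, in *Guiding Selfish Learners Toward Social Optimum*, apply this Learn-then-Decide protocol to a model of collaborative learning with privacy risk. Their main result (their Theorem 5) is that the social cost then comes within a constant factor of the optimum.

Their proof, which adapts that of Balcan et al. (2013), has four stages:

1. Coupon collecting shows that every player soon moves.
2. A Chernoff bound and a union bound show that the pool then stays large for $n^3$ steps.
3. The exact potential of the game is compared with the social cost, and is shown to fall in expectation while the pool is large and the cost is high.
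4. The Hoeffding–Azuma inequality, applied to a truncated and stopped supermartingale, bounds how long this can continue.

We know of no other earlier proof of the theorem.

### 1.1. Results

We show that the size of the pool need not be controlled at all. If the pool has $k$ members, a departure adds at most $OPT/k$ to the total private cost, and a member is chosen to move with probability $k/n$. The factor $k$ cancels, so departures add at most $OPT/n$ per step in expectation, *in every state*. Meanwhile the announcement removes a fixed fraction of the private cost in expectation. The proof of Theorem 4 consists of these two observations and Markov's inequality.

If players follow the announcement with probability at least $\beta$, we reach cost $\frac{2}{\beta}OPT$ in $O(\frac n\beta\log n)$ steps, where Noarov and Rao reach $\frac4\beta OPT$ in $O(n^3)$ steps. Their claim about players who opt out is false as literally stated. Theorem 4 proves it in every case where it can hold (Remark 3).

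Two supplements follow, and the main proof uses neither. Proposition 5 gives a high-probability bound at a prescribed time. Theorem 6 gives a complete proof of their Theorem 7, which they only sketch.

The general techniques are not new. Goemans et al. (2005) use contraction of the expected cost under random best responses in weighted congestion games. Summing best-response inequalities over players is standard, and appears for instance in the analysis of advertising in covering games by Balcan et al. (2011). Our passage from a recurrence to a hitting time is the multiplicative drift method of Doerr et al. (2012), with the short proof of Doerr and Goldberg (2010), which we write out in full. What we add is the cancellation above, which lets this method act directly on the cost from the first step.

## 2. Definitions and the Model

**The Opt In Opt Out Game** Each player $i\in[n]$ plays $C$ (collaborate) or $N$ (do not collaborate). A state is described by the set $\mathcal F\subseteq[n]$ of collaborators. A player $i\notin\mathcal F$ pays its private cost $c_i>0$, and a player $i\in\mathcal F$ pays the share $c^*/|\mathcal F|$. A *best response* is a strategy that minimizes a player's payment given the strategies of the others. Ties may be broken arbitrarily.

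The *social cost* is the sum of all payments:
$$c^*\cdot\mathbf 1[\mathcal F\neq\emptyset]+\sum_{i\notin\mathcal F}c_i .$$
As in Noarov and Rao, we assume $\max_i c_i\le c^*<\sum_i c_i$. The minimum social cost is then $OPT=c^*$, attained in the All-Collaborate state $\mathcal B$.

**The Learning Interpretation** In their model, $c_i=(\ln|\mathcal H|+\ln\frac1{\delta_i})/m$ is the Occam's Razor error bound for a learner with hypothesis class $\mathcal H$, confidence parameter $\delta_i$ and $m$ samples. The pool costs $c^*=\max_i c_i+\Pi$, where $\Pi>0$ is a privacy risk. We do not need these formulas.

## 3. Game Dynamics

**Definition 1 (Learn-then-Decide Protocol, Balcan et al. (2013), with opt-outs)** *Fix $\beta,\lambda\in(0,1]$, an arbitrary initial state, and a set $P$ of $\lambda n$ participants. Players outside $P$ keep their initial strategies forever.*

*At each step of the exploration phase, a player is drawn uniformly from $[n]$, independently of the past. If it is a participant, it follows $\mathcal B$ by playing $C$ with probability at least $\beta$, and otherwise plays a best response. This probability may depend on the player and on the history.*

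*After $T^*$ steps the exploitation phase begins. Each participant commits, in any manner, either to following $\mathcal B$ or to best-responding whenever it moves.*

We write $\mathcal F_t$, $\mathrm{cost}_{i,t}$ and $\mathrm{cost}_t$ for the set of collaborators, the payment of player $i$, and the social cost after $t$ steps. Until Theorem 6, all steps are exploration steps. Let
$$D=\sum_{i\notin P,\ i\notin\mathcal F_0}c_i$$
be the total cost of the players who are fixed at $N$. Thus $D=0$ if everyone participates, or if all non-participants collaborate.

**Remark 2** *Noarov and Rao also draw the mover uniformly in their proof. Some such assumption is necessary, since an arbitrary order could select the same player forever. If the mover is drawn from $P$ alone, the proof of Theorem 4 holds with $\lambda n$ in place of $n$.*

**Remark 3** *Noarov and Rao state the bound $O(OPT)$ even when the non-participants choose their fixed strategies arbitrarily. This cannot hold in general, because $\mathrm{cost}_t\ge D$ at all times. For example, let $\lambda<1$, let every $c_i$ equal $c^*/2$, and fix every non-participant at $N$. Then $D=\frac{(1-\lambda)n}{2}OPT$.*

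*A bound of $O(OPT)$ is therefore possible only when $D=O(OPT)$, and in all such cases Theorem 4 gives it. For general $D$, the theorem bounds the total payment of all players not fixed at $N$ by $\frac2\beta OPT$. It also puts the social cost within a factor $1+\frac2\beta$ of the best state consistent with the fixed strategies, since that state costs at least $\max(D,OPT)$.*

**Theorem 4** *For every initial state, every set of participants and every $t\ge0$,*
$$\Pr\Big[\mathrm{cost}_s>D+\tfrac{2}{\beta}\,OPT\ \text{ for all } s\le t\Big]\le n\,e^{-\beta t/(2n)} .$$
*In particular, the social cost becomes at most $D+\frac2\beta OPT$ within $\lceil\frac{4n}{\beta}\ln n\rceil$ steps with probability at least $1-\frac1n$, and within $n^3$ steps with probability at least $1-ne^{-\beta n^2/2}$.*

**Proof** Let $Z_t=c^*+\sum_{i\in P\setminus\mathcal F_t}c_i$. Then $\mathrm{cost}_t\le D+Z_t$ and $Z_0\le(n+1)c^*\le 2nc^*$. Given the history up to time $t$, the next step can change $Z_t$ in two ways.

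- Each $i\in P\setminus \mathcal F_t$ joins the pool with probability at least $\beta/n$, which subtracts $c_i$. These $c_i$ sum to $Z_t-c^*$.
- Each $i\in\mathcal F_t$ leaves the pool with probability at most $(1-\beta)/n$, which adds $c_i$. It leaves only as a best response, hence only if $c_i\le\mathrm{cost}_{i,t}$. The shares $\mathrm{cost}_{i,t}$ of the players in $\mathcal F_t$ sum to at most $c^*$.

Therefore
$$E[Z_{t+1}\mid\text{history}]\le Z_t-\frac\beta n(Z_t-c^*)+\frac{1-\beta}{n}c^*=\Big(1-\frac\beta n\Big)Z_t+\frac{c^*}{n}. \tag{3.1}$$

Let $I_t$ be the indicator that $Z_0,\dots,Z_t$ all exceed $2c^*/\beta$. When $I_t=1$, the right side of (3.1) is at most $(1-\frac{\beta}{2n})Z_t$. Since $I_{t+1}\le I_t$, we get $E[I_{t+1}Z_{t+1}]\le(1-\frac\beta{2n})E[I_tZ_t]$. By Markov's inequality and induction,
$$\frac{2c^*}{\beta}\Pr[I_t=1]\le E[I_tZ_t]\le\Big(1-\frac{\beta}{2n}\Big)^tZ_0\le 2nc^*e^{-\beta t/(2n)} .$$
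The event in the theorem implies $I_t=1$, and $\beta\le1$, so the bound follows. ■

This completes the proof of the main theorem. Like the argument of Noarov and Rao, it bounds the first time at which the cost is low. The recurrence also controls every individual time. Subtracting $c^*/\beta$ from both sides of (3.1) and iterating gives
$$E[\mathrm{cost}_t]-D\le E[Z_t]\le\Big(\frac1\beta+ne^{-\beta t/n}\Big)OPT. \tag{3.2}$$

One may further ask for a high-probability bound at a prescribed time. The original proof does not provide one, but its count of the collaborators can be reused for this purpose.

**Proposition 5** *For every $t\ge 2$,*
$$\Pr\Big[\mathrm{cost}_t>D+\big(1+\tfrac2\beta\big)OPT\Big]\le 2ne^{-\lfloor t/2\rfloor/n}+n(2/e)^{\beta\lambda n/2}.$$

**Proof** Generate the coin at step $s$ from an independent uniform $U_s\in[0,1]$, so that a moving participant follows $\mathcal B$ when $U_s$ is at most its probability of doing so. Call the step *marked* if $U_s\le\beta$. The marks are independent of each other and of the sequence of movers, and a participant always plays $C$ on a marked step.

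Except with probability $2ne^{-\lfloor t/2\rfloor/n}$, every participant moves both in the first $\lfloor t/2\rfloor$ steps and in the remaining steps up to $t$. Condition on any such sequence of movers. For $i\in P$, consider the moment just before the last move of $i$, and let $X_i$ count the participants whose most recent move was marked. Then $X_i$ is binomial with parameters $\lambda n$ and $\beta$. With $k=\beta\lambda n/2$,
$$\Pr[X_i\le k]\le 2^kE[2^{-X_i}]=2^k(1-\beta/2)^{\lambda n}\le(2/e)^k .$$

Hence, except with probability $n(2/e)^k$, every $X_i$ exceeds $k$. In that case each $i\in P\setminus\mathcal F_t$ chose $N$ as a best response to a pool of more than $k$ players, so $c_i\le c^*/k$. These costs sum to at most $\lambda nc^*/k=2c^*/\beta$. ■

Finally, the exploitation phase can also be handled without a potential function. Let $H_n=1+\frac12+\dots+\frac1n$.

**Theorem 6 (Convergence of Protocol)** *If $T^*\ge\frac n\beta\ln n$, then for every $T'\ge T^*$,*
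$$E[\mathrm{cost}_{T'}]\le D+\Big(\frac1\beta+1+H_n\Big)OPT .$$

**Proof** We use an ordering argument familiar from equal cost sharing of an excludable public good (cf. Moulin and Shenker (2001)). List the members of $\mathcal F_{T^*}$ as $i_1,i_2,\dots$ in nonincreasing order of private cost. Suppose $c_{i_j}>c^*/j$. While $i_1,\dots,i_j$ all collaborate, each of them pays at most $c^*/j$, which is less than its private cost. So none of them can be the first of the $j$ to leave.

It follows that if $i_j$ ever leaves, then $c_{i_j}\le c^*/j$. Hence $Z_{T'}\le Z_{T^*}+H_nc^*$, and (3.2) gives $E[Z_{T^*}]\le(\frac1\beta+1)c^*$. ■

## 4. Discussion and Interpretation, Conclusions

The proof of Theorem 4 uses only one property of the sharing rule: the collaborators' shares are nonnegative and sum to at most $c^*$. Theorem 4 and the bound (3.2) therefore hold, with the same proof, for every rule that divides $c^*$ among the members of the pool.

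This includes the weighted rule, in which player $i$ pays $c^*w_i/\sum_{j\in\mathcal F}w_j$ for arbitrary positive weights. Noarov and Rao point to the weighted game as the model for unequal sample sizes, and leave it open because it has no exact potential. For their main theorem that obstacle disappears. We make no such claim for Proposition 5 or Theorem 6, whose proofs use equal shares.

The argument does rely on each player's alternative to the pool having a fixed private cost. In a general network, a player who leaves one path also raises the shares of others on it, possibly on edges outside the proposed state. Our proof therefore does not replace the analysis of general networks by Balcan et al. (2013).

## References

Maria-Florina Balcan, Avrim Blum, and Yishay Mansour. Circumventing the price of anarchy: Leading dynamics to good behavior. *SIAM Journal on Computing*, 42(1):230–264, 2013.

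Maria-Florina Balcan, Sara Krehbiel, Georgios Piliouras, and Jinwoo Shin. Near optimality in covering and packing games by exposing global information. arXiv:1109.3606, 2011.

Benjamin Doerr and Leslie Ann Goldberg. Drift analysis with tail bounds. In *Parallel Problem Solving from Nature (PPSN XI)*, 2010.

Benjamin Doerr, Daniel Johannsen, and Carola Winzen. Multiplicative drift analysis. *Algorithmica*, 64(4):673–697, 2012. arXiv:1101.0776.

Michel Goemans, Vahab Mirrokni, and Adrian Vetta. Sink equilibria and convergence. In *Proceedings of the 46th Annual IEEE Symposium on Foundations of Computer Science*, 2005.

Hervé Moulin and Scott Shenker. Strategyproof sharing of submodular costs: Budget balance versus efficiency. *Economic Theory*, 18(3):511–533, 2001.

Georgy Noarov and Rohan Rao. Guiding selfish learners toward social optimum. Project report, Princeton University, undated.
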